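\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\calm}{\mathcal{M}}
\newcommand{\phil}{\phi^{\mathtt{L}}}

\begin{document}

\title{On the Unifying Framework for Nonlinear State Observers: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Yi, Ortega and Zhang that the combination of a Kazantzis-Kravaris-Luenberger observer and a parameter estimation-based observer is an immersion and invariance (I\&I) observer. Under their rank and invariance hypotheses, we prove in a few lines that the combined observer makes the I\&I manifold invariant and attractive, and obeys the I\&I equation on it. In the reduced-order case, which the original proof tacitly assumes, the two observers are identical. The idea is to use the vector field of the combined observer as the free mapping of the I\&I observer. The theorem as originally printed is false. Three examples show that the order condition cannot be dropped, that the free mapping cannot in general be zero, and that attractivity cannot be strengthened to Lyapunov asymptotic stability.
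\end{abstract}

\section{Introduction and Problem Formulation}
\label{sec1}

This paper deals with state reconstruction for the system\footnote{Mappings are smooth and globally defined. The Jacobian of $\phi$ is written $\nabla\phi^\top$, and $(\cdot)^\dagger$ is the Moore--Penrose pseudoinverse.}
\begin{equation}
\label{sys}
\dot x=f(x,u),\qquad y=h(x),
\end{equation}
with state $x\in\rea^n$, input $u\in\rea^m$ and output $y\in\rea^p$. An observer is a system driven by $(y,u)$ whose output $\hat x$ satisfies
\begin{equation}
\label{obscon}
\lim_{t\to\infty}|\hat x(t)-x(t)|=0.
\end{equation}
The inputs belong to a fixed class of piecewise continuous, right-continuous signals that keep $x$ bounded. Identities involving $u$ refer to the values taken by these signals.

Among the designs surveyed in \cite{BAA}, three concern us.
\begin{itemize}
\item The Kazantzis-Kravaris-Luenberger observer (KKLO) \cite{KK,AP} maps the plant into a stable linear filter.
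\item The parameter estimation-based observer (PEBO) \cite{OBPA} maps it into a bank of integrators and identifies their initial condition. See \cite{YFO} for recent existence results.
\item The immersion and invariance observer (I\&IO) \cite{KCA,AKO} recovers the state from an attractive invariant manifold.
\end{itemize}

Yi, Ortega and Zhang merged the first two into the [KKL+PEB]O. Their main theorem \cite[Proposition 5 and Corollary 1]{YOZ} asserts that, under a rank and an invariance condition, a system with a [KKL+PEB]O has an I\&IO, and that the two coincide when the outputs are partial states. Our purpose is to give a simpler proof. Since the printed statement is false, what we prove is a corrected one. The contributions are as follows.
\begin{itemize}
\item[(C1)] Under the same two conditions, a [KKL+PEB]O of any order makes the I\&I manifold invariant and attractive, and obeys the I\&IO equation on it.
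\item[(C2)] If, in addition, its coordinate map has $n-p$ components (the \emph{reduced-order} case), it is exactly an I\&IO. In this case the partial differential equation (PDE) of the [KKL+PEB]O is equivalent to a corrected form of the I\&IO PDE.
\item[(C3)] Counterexamples show that the order condition cannot be dropped, that the choice $Q=0$ of the free mapping in \cite{YOZ} fails, and that the error need not be Lyapunov stable.
\end{itemize}

The manifold, and the idea of differentiating its invariance and evaluating the result at $\hat x$, come from \cite{YOZ}, which contains the only earlier proof we know of. Tangency identities of this kind are standard. They define the pre-observers of \cite{BMR} and the correctness condition of \cite{YWM}, where I\&IOs are related to contracting observers. The gap between injective and surjective coordinate maps, which is behind the order condition, is studied for another purpose in \cite{BAP}. What we add is a choice of the free mapping that reduces the theorem to a single tangency identity.

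Section \ref{sec2} defines the observers. Section \ref{sec3} contains the proof, Section \ref{sec4} the counterexamples, and Section \ref{sec5} the conclusions.

\section{Preliminaries}
\label{sec2}

We take definitions from \cite{YOZ}, but use none of its results.

\subsection{The [KKL+PEB] Observer}

Let $0\le q\le n_\xi$ and $\Lambda=\diag\{\Lambda_L,0\}\in\rea^{n_\xi\times n_\xi}$, where $\Lambda_L$ is a $q\times q$ diagonal matrix with negative diagonal entries. The subscripts $L$ and $P$ denote the first $q$ and the last $n_\xi-q$ components of a vector.
\begin{itemize}
\item[\bf A1] There are mappings $\phi:\rea^n\to\rea^{n_\xi}$, $B$ and $\phil$ with
\begin{align}
\nabla\phi^\top(x)f(x,u)&=\Lambda\phi(x)+B(h(x),u),\label{pde}\\
\phil(\phi(x),h(x))&=x.\label{left}
\end{align}
\end{itemize}
The [KKL+PEB]O has state $\chi=\col(\xi,\zeta)$ and equations
\begin{align}
\dot\chi&=F(y,\chi,u):=\begin{bmatrix}\Lambda\xi+B(y,u)\\ M_P(\zeta,\xi_P,y,u)\end{bmatrix},\label{F}\\
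\hat x&=\phil(\beta(y,\chi),y),\label{hatx}
\end{align}
where
\begin{equation}
\label{beta}
\beta(y,\chi):=\xi+\col(0_q,\hat\theta),\qquad \hat\theta:=N_P(\zeta,\xi_P,y).
\end{equation}
From \eqref{pde} and \eqref{F} we get
\begin{equation}
\label{lin}
\tfrac{\mathrm d}{\mathrm dt}\big(\xi-\phi(x)\big)=\Lambda\big(\xi-\phi(x)\big),
\end{equation}
so $\theta:=\phi_P(x)-\xi_P$ is constant along solutions. The pair $(M_P,N_P)$ is required to estimate it consistently.
\begin{itemize}
\item[\bf A2] Along every solution, $\zeta$ is bounded and $\hat\theta(t)\to\theta$.
\end{itemize}
Assumptions {\bf A1} and {\bf A2} are part of the definition. The KKLO is the case $q=n_\xi$, with no estimator, and the PEBO is the case $q=0$. The invariance condition of \cite[Proposition 5]{YOZ} is the following.
\begin{itemize}
\item[\bf A3] The set $\{(x,\chi):\hat\theta=\theta\}$ is invariant, that is, solutions starting in it, at any initial time, remain in it.
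\end{itemize}

\subsection{The Immersion and Invariance Observer}

Let now $\phi:\rea^n\to\rea^{n_z}$, $\phil$ and $\beta:\rea^p\times\rea^{n_\chi}\to\rea^{n_z}$ be any mappings subject to \eqref{left}, and let $\hat x$ be given by \eqref{hatx}. Put
\begin{gather*}
d:=\beta(h(x),\chi)-\phi(x),\qquad \calm:=\{(x,\chi):d=0\},\\
J:=\nabla_\chi\beta^\top(y,\chi),\qquad K:=\nabla_y\beta^\top(y,\chi),\\
W(s):=\big[\nabla\phi^\top(s)-K\nabla h^\top(s)\big]f(s,u),\quad s\in\rea^n,
\end{gather*}
where the dependence of $W$ on $(y,\chi,u)$ is not displayed. Whatever the dynamics of $\chi$, the chain rule gives
\begin{equation}
\label{dotd}
\dot d=J\dot\chi-W(x).
\end{equation}

Following the viewpoint of \cite{KCA,AKO}, we call a system with state $\chi$, input $(y,u)$ and output \eqref{hatx} a \emph{geometric I\&IO} if it leaves $\calm$ invariant and satisfies the next two conditions.
\begin{itemize}
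\item[\bf A4] $\rank J=n_z$ everywhere.
\item[\bf A5] $d(t)\to0$ as $t\to\infty$, along every solution.
\end{itemize}
Such a system ensures \eqref{obscon}, because $\hat x=\phil(\phi(x)+d,h(x))$, $x$ is bounded, and $\phil$ is uniformly continuous on compact sets.

An \emph{I\&IO} \cite[Proposition 4]{YOZ} is a system satisfying {\bf A4} and {\bf A5} whose dynamics has the particular form
\begin{equation}
\label{ii}
\dot\chi=\alpha(y,\chi,u):=J^\dagger W(\hat x)+(I-J^\dagger J)\,Q(y,\chi,u),
\end{equation}
where the $\rea^{n_\chi}$-valued mapping $Q$ is free. Since $JJ^\dagger=I$, equation \eqref{dotd} then becomes
\begin{equation}
\label{ups}
\dot d=\Upsilon:=W(\hat x)-W(x).
\end{equation}
This has the equilibrium $d=0$, so every I\&IO is a geometric I\&IO.

\subsection{Remarks}

\noindent{\bf R1}\quad For the mapping \eqref{beta}, {\bf A4} is the rank condition of \cite[Proposition 5]{YOZ}. As in that proposition and its proof, $N_P$ does not depend on $u$, which is not an argument of $\beta$.

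\medskip
\noindent{\bf R2}\quad In \cite{YOZ}, {\bf A5} is worded as asymptotic stability of \eqref{ups}, but only convergence is used or argued for. We return to the difference in {\bf R6}.

\section{[KKL+PEB] Observers as I\&I Observers}
\label{sec3}

\subsection{Main result}

\begin{proposition}
\label{pro1}
Consider a [KKL+PEB]O satisfying {\bf A3} and {\bf A4}. Form \eqref{ii} with its own mappings $\phi$, $\phil$, $\beta$ and with
$$
Q=F.
$$
\begin{itemize}
\item[(i)] The [KKL+PEB]O is a geometric I\&IO, and $\alpha=F$ whenever $y=h(x)$ with $(x,\chi)\in\calm$.
\item[(ii)] If $n_\xi=n-p$, then $\alpha=F$ everywhere. Hence the [KKL+PEB]O is exactly an I\&IO.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By \eqref{beta} and \eqref{lin}, the solutions of \eqref{sys}, \eqref{F} satisfy
\begin{equation}
\label{err}
d(t)=\col\big(e^{\Lambda_L(t-t_0)}d_L(t_0),\ \hat\theta(t)-\theta\big).
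\end{equation}
Thus {\bf A2} gives {\bf A5}, and {\bf A3} makes $\calm$ invariant. On $\calm$ we therefore have $\dot d=0$, and also $\hat x=x$ by \eqref{left}. So \eqref{dotd} reads $JF=W(\hat x)$ there, and
\begin{equation}
\label{key}
\alpha-F=J^\dagger\big[W(\hat x)-JF\big]=0 .
\end{equation}

(ii) The mapping $T:=(\phi,h)$ now sends $\rea^n$ to $\rea^n$, and $\phil\circ T$ is the identity. The image of $T$ is open, because its Jacobian is invertible. It is also closed, being the fixed-point set of $T\circ\phil$. Hence $T$ is onto. Given any $(y,\chi)$, choose $x$ with $T(x)=(\beta(y,\chi),y)$. Then $y=h(x)$ and $(x,\chi)\in\calm$, so (i) applies.
\end{proof}

The theorem in \cite{YOZ} also states that the I\&IO PDE, obtained by prescribing $\Upsilon$, implies \eqref{pde}. With the appropriate expression for $\Upsilon$ (see {\bf R7}), the two are equivalent.

\begin{proposition}
\label{pro2}
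Let $n_\xi=n-p$, let $\phi$, $\phil$ satisfy \eqref{left}, and let $\beta$ be any mapping into $\rea^{n_\xi}$. Then \eqref{pde} holds for some $B$ if and only if, for all $(x,\chi,u)$ and with $y=h(x)$,
\begin{equation}
\label{iipde}
\Upsilon=\Lambda d+K\big[\nabla h^\top(x)f(x,u)-\nabla h^\top(\hat x)f(\hat x,u)\big].
\end{equation}
\end{proposition}

\begin{proof}
As above, $T$ is onto, so $\phil=T^{-1}$. Hence $h(\hat x)=h(x)$ and $d=\phi(\hat x)-\phi(x)$. With $G:=\nabla\phi^\top f-\Lambda\phi$, equation \eqref{iipde} therefore says $G(\hat x,u)=G(x,u)$. This holds if $G(x,u)=B(h(x),u)$. Conversely, setting $\chi=0$ in it gives \eqref{pde} with $B(y,u):=G(\phil(\beta(y,0),y),u)$.
\end{proof}

The unifying relationship follows at once.

\begin{corollary}
\label{cor1}
Among observers satisfying {\bf A3}, {\bf A4} and $n_\xi=n-p$,
$$
\left.\begin{aligned}\text{PEBO}\\ \text{KKLO}\end{aligned}\right\}
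\subseteq\text{[KKL+PEB]O}\subseteq\text{I\&IO}.
$$
Without the condition on $n_\xi$, the same holds with geometric I\&IO as the last class.
\end{corollary}

\begin{proof}
The first inclusions are the cases $q=0$ and $q=n_\xi$ of the definition. The last one is Proposition \ref{pro1}.
\end{proof}

\subsection{Remarks}

\noindent{\bf R3}\quad The argument in \cite[Eqs. (24)--(29)]{YOZ} expands the derivative of $N_P$, computes the KKLO and PEBO blocks of \eqref{ii} separately, and then checks the I\&IO PDE block by block. The choice $Q=F$ removes all three steps. The identity \eqref{key} does not involve the structure of $F$ or $\beta$, and no PDE has to be checked because the error is already known from \eqref{err}.

\medskip
\noindent{\bf R4}\quad The condition $n_\xi=n-p$ replaces the hypothesis that the outputs are partial states, which it implies in the coordinates $T(x)$. It holds in all the examples of \cite{YOZ}, and the proof there relies on it. Indeed, that proof replaces $h(\hat x)$ by $y$ and $\phi(\hat x)$ by $\xi$ \cite[Fact F1, Eqs. (26), (27)]{YOZ}. This requires $T$ to be onto, hence a diffeomorphism, hence $n_\xi=n-p$.

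For a KKLO with $h(\hat x)\equiv y$ the condition is also necessary for $\alpha\equiv F$. In that case $J=I$ and $K=0$, so $\alpha-F=\Lambda(\phi(\hat x)-\xi)$ with $\Lambda$ invertible, and this vanishes identically only if $T$ is onto.

\medskip
\noindent{\bf R5}\quad For any $n_\xi$ and bounded $u$, part (i) gives the asymptotic coincidence mentioned in \cite{YOZ}, in the sense that $\alpha-F\to0$ along the solutions of \eqref{sys}, \eqref{F}. These solutions are bounded by \eqref{lin} and {\bf A2}, their limit points lie in $\calm$, and $\alpha$ is continuous by {\bf A4}.

\medskip
\noindent{\bf R6}\quad By \eqref{err}, $d=0$ is Lyapunov stable if and only if the zero value of $\hat\theta-\theta$ is. So Proposition \ref{pro1} gives {\bf A5} in its stronger wording for KKLOs, and whenever the estimation error is Lyapunov stable. Proposition \ref{pro5} shows that the latter does not follow from {\bf A1}--{\bf A4}.

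\medskip
\noindent{\bf R7}\quad In case (ii) we have $W(\hat x)\equiv JF$, so a general $Q$ yields $\alpha-F=(I-J^\dagger J)(Q-F)$. The choice $Q=0$ of \cite[Eq. (23)]{YOZ} thus reproduces the observer exactly when $F$ lies in the range of $J^\top$, as it does for a KKLO. The expression for $\Upsilon$ printed in \cite[Eq. (22)]{YOZ} has $2n_\xi$ rows, while $d$ has $n_\xi$. It is replaced here by \eqref{iipde}, which has the same first $q$ rows.

\section{Examples}
\label{sec4}

The plants below have no input and bounded trajectories. For a KKLO, {\bf A2} and {\bf A3} are void, and {\bf A4} holds because $J=I$.

\subsection{A system with a KKLO and no I\&IO}

Without the order condition, even the existence claim of \cite[Corollary 1]{YOZ} fails.

\begin{proposition}
\label{pro3}
Let $h:\rea\to\rea$ have compact support, with $h(x)=x$ on $[-1,1]$. The system
$$
\dot x=-x+h(x),\qquad y=h(x)
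$$
has the KKLO $\dot\xi=-\xi+y$, $\hat x=\xi$. It has no I\&IO, for any choice of dimensions and mappings.
\end{proposition}

\begin{proof}
Assumption {\bf A1} holds with $\phi(x)=x$, $\phil(z,y)=z$, $\Lambda=-1$ and $B=y$.

Let now $\phi$, $\phil$, $\beta$ be the mappings of a supposed I\&IO. Since $h$ is not injective, \eqref{left} forces $n_z\ge1$. Take $x(t)\equiv0$. There is $\delta>0$ such that $|d|<\delta$ implies $|\hat x|<1$. For such $d$ we have $f(\hat x)=f(x)=0$, and so $\dot d=0$ by \eqref{ups}. By {\bf A5}, some $\chi$ gives $|d|<\delta$. By {\bf A4}, $\beta(0,\cdot)$ is an open mapping, so some $\chi$ gives $0<|d|<\delta$. From this initial condition $d$ is constant, contradicting {\bf A5}.
\end{proof}

\subsection{Outputs that are partial states}

Measuring partial states does not suffice for exact coincidence, even if $h(\hat x)\equiv y$.

\begin{proposition}
\label{pro4}
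The system $\dot x_1=-x_1$, $\dot x_2=0$, $y=x_2$ has the KKLO
$$
\dot\xi_1=-\xi_1,\quad \dot\xi_2=-2\xi_2+2y,\quad \hat x=\col(\xi_1+\xi_2-y,\,y).
$$
No I\&IO, whatever its mappings, reproduces all the estimates $\hat x(\cdot)$ of this observer.
\end{proposition}

\begin{proof}
Assumption {\bf A1} holds with $\phi(x)=x$, $\Lambda=\diag\{-1,-2\}$ and $B=\col(0,2y)$. For $x(t)\equiv0$ and $\xi(0)=\col(1,-1)$, the estimate $\hat x(t)=\col(e^{-t}-e^{-2t},0)$ starts at zero and leaves it.

Consider a solution of any I\&IO with $x(t)\equiv0$ and $\hat x(0)=0$. Regard \eqref{ups} as a differential equation for $d$, with $K$ a given continuous function of time and $\hat x=\phil(\phi(0)+d,0)$. Since $f(0)=0$, the point $d(0)$ is an equilibrium. By uniqueness $d$ is constant, so $\hat x(t)\equiv0$.
\end{proof}

\subsection{A reduced-order PEBO with an adaptive gain}

\begin{proposition}
\label{pro5}
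Consider $\dot x_1=0$, $\dot x_2=x_1-x_2$, $y=x_2$. Let $\phi(x)=x_1$, $\phil(z,y)=\col(z,y)$, $\zeta=\col(w,k)$ and
\begin{gather*}
\dot\xi=0,\qquad \dot w=-r^2y-kr,\qquad \dot k=r^2,\\
\hat\theta=w+ky,\qquad r:=\xi+\hat\theta-y.
\end{gather*}
\begin{itemize}
\item[\bf F1] This is a PEBO satisfying {\bf A3}, {\bf A4} and $n_\xi=n-p$.
\item[\bf F2] With $Q=0$, the system \eqref{ii} has solutions along which $d$ diverges.
\item[\bf F3] For the PEBO itself, $d=0$ is not Lyapunov stable.
\end{itemize}
\end{proposition}

\begin{proof}
[Proof of {\bf F1}] Assumption {\bf A1} holds with $\Lambda=0$ and $B=0$, and $J=[\,1\ \ 1\ \ y\,]$ has rank one. The error $d=\hat\theta-\theta$ satisfies
$$
\dot d=-kd,\qquad \dot k=(d+\varepsilon)^2,
$$
where $\varepsilon:=x_1-x_2=\varepsilon(0)e^{-t}$. This gives {\bf A3}. Since $k$ is nondecreasing, $d$ grows at most exponentially and solutions exist for all $t\ge0$.

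If $k$ ever becomes positive, then $d$ decays exponentially and $k$ is bounded. Otherwise $k(0)\le k\le0$ for all time. Then $d+\varepsilon$, and hence $d$, is square integrable, while $|d|$ is nondecreasing, so $d\equiv0$. In both cases $w=d+\theta-ky$ is bounded, and {\bf A2} holds.

[Proof of {\bf F2}] Take $x(t)\equiv0$ and $k(0)=-1$. The last entry of $J^\dagger=J^\top/(2+y^2)$ vanishes, so $Q=0$ gives $\dot k=0$. Since $\Upsilon=-kd$, we get $d(t)=e^td(0)$.

[Proof of {\bf F3}] Take again $x(t)\equiv0$ and $k(0)=-1$. Now $\varepsilon=0$, so $k^2+d^2$ is constant. If $d(0)\neq0$, the proof of {\bf F1} shows that $k$ crosses zero. At that instant $|d|>1$, however small $|d(0)|$ is.
\end{proof}

\section{Concluding Remarks}
\label{sec5}

Under the rank and invariance conditions of \cite{YOZ}, a [KKL+PEB]O is tangent to the I\&I manifold, and with $Q=F$ this tangency is the I\&IO equation on the manifold. When $n_\xi=n-p$, every pair $(y,\chi)$ comes from a point of the manifold, so the equation holds everywhere. When $n_\xi>n-p$, the inclusion still holds in the geometric sense, but it can fail for the explicit form \eqref{ii}.

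One question is not settled here. If the outputs are partial states and $n_\xi>n-p$, Proposition \ref{pro4} shows that the given observer need not be an I\&IO. We do not know whether the system must then admit some other I\&IO.

\end{document}
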